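# Counting the Edges of a Sparse Mutually-Exciting Hawkes Network Without Locating Them

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a stationary, mutually-exciting linear Hawkes process on $p$ nodes, observed for a time $T$. We assume that it is uniformly subcritical, with background intensities bounded above and below. Its transfer functions are Lipschitz, compactly supported, zero at lag zero, and of a minimum size when non-zero. We show that the number of edges can be estimated with root mean squared error $\mathcal O(pe^{-cT})$, with constants that do not depend on $p$. The mean degree can therefore be learned from a recording whose length does not grow with the network. The same holds for the number of reciprocal edges per node and for Lipschitz summaries of the transfer functions, and any number of nodes may go unrecorded. When the minimum signal is a sufficiently small constant, we prove three converse results for $T$ up to a small multiple of $\log p$. The error bound is optimal up to the constant in the exponent. In the worst case, every set of $p^{3/2}$ screened pairs misses almost all edges. And no connected pattern on three or more nodes can be counted to within $o(p)$, uniformly over the model class.

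**MSC 2020 subject classifications:** Primary 60G55; secondary 62M09, 62H22, 62C20.
**Keywords and phrases:** Hawkes process, screening, network motifs, shift predictor, high-dimensionality.

## 1. Introduction

### 1.1. Overview of the Hawkes Process and Its Graph

Hawkes (1971) introduced a model for interacting event streams in which each event raises the rate of later events. It is now a standard description of neuronal spike trains, social activity and financial transactions.

Let $N=(N_1,\dots,N_p)$ be a stationary point process on $\mathbb R$ whose $j$th component has intensity

$$\lambda_j(t)=\mu_j+\sum_{k=1}^p\int_{(-\infty,t)}\omega_{j,k}(t-u)\,\mathrm dN_k(u). \tag{1}$$

Here $\mu_j$ is the *background intensity* and $\omega_{j,k}$ is the *transfer function* from node $k$ to node $j$. We write $\Omega_{j,k}=\int\omega_{j,k}$ and $\Lambda_j=\mathbb E\lambda_j(0)$. The edge set is

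$$\mathcal E\equiv\{(j,k):\omega_{j,k}\neq0\}.$$

The process is observed on $(0,T]$, with $T\ge1$.

Many scientific questions about $\mathcal E$ concern counts. One asks how many connections run from one population to another, how their strengths are distributed, and how often reciprocal pairs or triangles occur (see e.g., Song et al., 2005). The usual approach is to estimate $\mathcal E$ and then count. In this paper, we ask which counts can be obtained from a recording that is too short for estimating $\mathcal E$.

### 1.2. Locating Edges and Counting Edges

Most high-dimensional theory for (1) concerns individual transfer functions. Hansen, Reynaud-Bouret and Rivoirard (2015) and Cai, Zhang and Guan (2024) analyze penalized estimators. Chen, Witten and Shojaie (2017) show that, under mutual excitation, thresholding pairwise cross-covariances retains every edge once $T$ exceeds a multiple of $(\log p)^6$. Their bound on the size of the screened set is proportional to $\mathrm{card}(\mathcal E)$, and they suggest setting the threshold from a prior guess of the sparsity. Our starting point is the question of whether pairwise statistics can supply this number.

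Two recent papers treat exact recovery when the transfer functions jump at lag zero. Mossel and Sridhar (2026) use pairwise statistics and polylogarithmic $T$, and allow non-stationarity and unrecorded nodes. Linkerhägner et al. (2026) show that $T\asymp\log p$ is necessary and sufficient for weak interactions with a known exponential shape. Unrecorded nodes are also treated by Wang and Shojaie (2021) and Jin and Huang (2026), under conditions on the confounding. The closest work on counting is that of Delattre and Fournier (2016). They estimate the edge probability of a dense Erdős–Rényi graph with identical weights, and need the number of events per node to grow like a power of $p$.

To our knowledge, no earlier result estimates the number of edges of a general sparse Hawkes network with $T$ independent of $p$. We do so under Assumptions 1–3 below. When the minimum signal is small enough, we also determine which connected patterns can be counted in this way: exactly those on two nodes.

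Several ingredients have precedents.

- Comparing simultaneous with mismatched stretches of two spike trains is the *shift predictor* of Perkel, Gerstein and Moore (1967). Albert et al. (2015) study related degenerate U-statistics.
- Estimating the number of false or true discoveries is familiar in multiple testing (Tusher, Tibshirani and Chu, 2001; Meinshausen and Rice, 2006).
- Aggregate dependence can be easier to learn than its location (Bai and Hsing, 2005; Kong and Valiant, 2017).
- Higher moments and generating functions have been used to identify branching structure (Achab et al., 2018; Qiao et al., 2026).
- Our lower bound for patterns matches low-order moments of unlabelled data, in the spirit of Valiant and Valiant (2011), and uses Lindeberg's replacement argument.

### 1.3. Organization of Paper

Section 2 describes the estimator and states the results. Section 3 presents the two families of networks behind the lower bounds. The theorems are proved in Section 4, and Section 5 is a discussion. The technical lemmas are proved in the Appendix.

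## 2. An Edge Counting Procedure

### 2.1. Approach

We choose the unit of time so that the transfer functions vanish outside $(0,1)$. Let $N_j^1$ and $N_j^2$ be the two halves of the recording of node $j$, each translated to $(0,T/2]$. The procedure has two steps.

**Step 1: a pairwise estimate.** The events of (1) fall into independent clusters, each descending from one background event. Take a typical event of node $k$, and let $X$ be the contribution of its cluster to the intensity of node $j$ at lag $\Delta>0$. Then $X\ge\omega_{j,k}(\Delta)$. The cross-covariance equals $\Lambda_k\mathbb EX$, which gives the inequality behind the sure screening property of Chen, Witten and Shojaie (2017).

With positive probability the cluster contains no other event, and then $X=\omega_{j,k}(\Delta)$. We therefore estimate the left endpoint of the distribution of $X$, instead of its mean.

Let $x$ and $y$ be point patterns on $(0,T/2]$, playing the roles of nodes $j$ and $k$. Fix a bin width $h$ with $1/h$ an integer, and an integer cap $K$. Let $x_i$ and $y_i$ be the counts in $(ih,(i+1)h]$, capped at $K$. Write $(z)_q=z(z-1)\cdots(z-q+1)$. For a lag index $a\in\{0,\dots,1/h-1\}$, put

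$$\hat u_q=\frac{\sum_i(x_i)_q}{nh^q},\qquad \hat v_q=\frac{\sum_iy_i\,(x_{i+a+1})_q}{h^q\sum_iy_i}, \tag{2}$$

where the sums run over $0\le i<n\equiv\lfloor T/(2h)\rfloor-1/h$. We estimate the moments of $X$ by

$$\hat w_0=1,\qquad \hat w_q=\hat v_q-\sum_{l=0}^{q-1}\binom ql\hat w_l\,\hat u_{q-l}. \tag{3}$$

Fix an accuracy $\epsilon\in(0,1)$. The constants $\kappa$ and $\pi_0$ used next are defined in Section 2.2. For each multiple $z$ of $\epsilon/4$ in $[0,\kappa]$, let $f_z$ equal one on $[0,z]$ and zero on $[z+\epsilon/4,\infty)$, and be linear in between. Let $g_z(t)=\sum_qg_{z,q}t^q$ be a polynomial approximation of $f_z$. On the interval $(ah,(a+1)h]$, we set

$$\widehat\omega(x,y)\equiv\min\Big\{z:\sum_qg_{z,q}\hat w_q\ge\pi_0/2\Big\}, \tag{4}$$

with the value zero if this is undefined. Section A.2 specifies $g_z$, $h$ and $K$. They do not depend on $p$ or $T$.

**Step 2: a shift-corrected count.** For fixed $T$, thresholding (4) errs on a constant fraction of the $p^2$ pairs, so false positives can far outnumber the edges. We subtract them as follows. For a function $\phi(x,y)$ with values in $[-1,1]$, let

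$$W_{j,k}\equiv\tfrac12\big\{\phi(N_j^1,N_k^1)+\phi(N_j^2,N_k^2)-\phi(N_j^1,N_k^2)-\phi(N_j^2,N_k^1)\big\}. \tag{5}$$

For a set $\mathcal P$ of ordered pairs, our estimator is

$$\widehat S_\phi(\mathcal P)\equiv\sum_{(j,k)\in\mathcal P}W_{j,k}. \tag{6}$$

Suppose that $N_j$ and $N_k$ are independent. By stationarity, $W_{j,k}$ then has conditional mean exactly zero given either process, whatever their distributions. For this reason the false positives contribute only through their fluctuations.

### 2.2. Theoretical Results

Fix constants $\kappa\ge2$ and $\gamma,\beta\in(0,1)$, and let $\pi_0\equiv(1-\gamma)\kappa^{-3}e^{-\kappa}$.

**Assumption 1** *For all $j$ and all $n\ge0$, $\sum_k(\Omega^n)_{j,k}\le\kappa\gamma^n$ and $\sum_k(\Omega^n)_{k,j}\le\kappa\gamma^n$.*

This is subcriticality, made uniform in $p$. It holds if the row and column sums of $\Omega$ are at most $\gamma$. The constant $\gamma$ may be close to one.

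**Assumption 2** *For all $j$, $\kappa^{-1}\le\mu_j\le\kappa$.*

**Assumption 3** *For all $j$ and $k$:*

*(a) $\omega_{j,k}\ge0$;*

*(b) if $(j,k)\in\mathcal E$, then $\int\omega_{j,k}^2\ge\beta^2$;*

*(c) $\omega_{j,k}$ vanishes outside $(0,1)$ and is $\kappa$-Lipschitz on $\mathbb R$.*

Assumption 3 is that of Chen, Witten and Shojaie (2017), in our unit of time. Assumptions 1 and 2 differ from theirs, which bound the spectral norm of $\Omega$, the mean intensities and the cross-covariances.

Let $\mathcal H_p$ be the class of processes on $p$ nodes that satisfy Assumptions 1–3. In this class $\omega_{j,k}\le\kappa/2$ and $\Lambda_j\le\kappa^2/(1-\gamma)$. Every edge has $\|\omega_{j,k}\|_\infty\ge\beta$ and $\Omega_{j,k}\ge\beta^2/\kappa$. Hence each node meets at most $d\equiv2\kappa^2/\beta^2$ edges.

We now state the main result. We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$, and let

$$\psi(x,y)\equiv\mathbb 1\{\|\widehat\omega(x,y)\|_\infty>\beta/2\}.$$

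**Theorem 1** *Suppose that Assumptions 1–3 hold, and let $0<\epsilon\le\beta/3$. There are constants $c_1,c_2>0$, depending only on $(\kappa,\gamma,\beta,\epsilon)$, with the following property. Let $A,B\subset\{1,\dots,p\}$ and $\mathcal P\subset A\times B$ be non-random, and put*

$$\delta_T\equiv c_1e^{-c_2T}\sqrt{|A|\,|B|}.$$

*(a) If $\phi=\psi$, then $\big\|\widehat S_\phi(\mathcal P)-\mathrm{card}(\mathcal E\cap\mathcal P)\big\|_2\le\delta_T$.*

*(b) If $\phi(x,y)=\psi(x,y)\psi(y,x)$, then*

$$\big\|\widehat S_\phi(\mathcal P)-\mathrm{card}\{(j,k)\in\mathcal E\cap\mathcal P:(k,j)\in\mathcal E\}\big\|_2\le\delta_T.$$

*(c) Let $F$ map bounded functions on $(0,1]$ to $[-1,1]$, and be 1-Lipschitz for the supremum norm. If $\phi=\psi\,F(\widehat\omega)$, then*

$$\Big\|\widehat S_\phi(\mathcal P)-\sum_{(j,k)\in\mathcal E\cap\mathcal P}F(\omega_{j,k})\Big\|_2\le\epsilon\,\mathrm{card}(\mathcal E\cap\mathcal P)+\delta_T.$$

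When $\mathcal P$ consists of all pairs, part (a) estimates the mean degree with error $c_1e^{-c_2T}$. The estimator is thus consistent whenever $T\to\infty$, however fast $p$ grows.

The estimator uses only the nodes in $A\cup B$, so all other nodes may be unrecorded. Pairs that are linked only by common input or by indirect paths are not part of the count.

The next theorem shows that the rate is of the right form, and that it is attained while the edges themselves cannot be found.

**Theorem 2** *Let $\beta\le\gamma/4$. There are positive constants $c_3,c_4,p_0$, depending only on $\gamma$, such that the following hold for $p\ge p_0$ and $1\le T\le c_3\log p$.*

*(a) Every estimator $\widehat S$ satisfies $\sup_{\mathcal H_p}\mathbb E|\widehat S-\mathrm{card}(\mathcal E)|\ge pe^{-c_4T}$.*

*(b) Let $\widehat{\mathcal E}$ be any estimator with $\mathrm{card}(\widehat{\mathcal E})\le p^{3/2}$. Then some process in $\mathcal H_p$ has at least $p/10$ edges and satisfies $\mathbb E\,\mathrm{card}(\widehat{\mathcal E}\cap\mathcal E)\le p^{9/10}$.*

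We next consider larger patterns. A *motif* $H$ is a directed graph on $r\ge2$ nodes that has no loops and is connected when directions are ignored. Let $n_H$ be the number of injective maps from its nodes to $\{1,\dots,p\}$ that send every edge of $H$ into $\mathcal E$. Define the minimax risk

$$\mathcal R_H(p,T)\equiv\inf_{\hat n}\ \sup_{\mathcal H_p}\ p^{-1}\,\mathbb E|\hat n-n_H|.$$

**Theorem 3** *Let $H$ be a motif on $r$ nodes. The following hold with positive constants $c,C$ that depend only on $(\kappa,\gamma,\beta,r)$.*

*(a) If $r=2$, then $\mathcal R_H(p,T)\le Ce^{-cT}$.*

*(b) For every $r$, $\mathcal R_H(p,T)\le Cp^2e^{-cT}$.*

*(c) If $r\ge3$, there is $\beta_r>0$, depending only on $(\kappa,\gamma,r)$, such that for $\beta\le\beta_r$, $p\ge C$ and $1\le T\le c\log p$,*

$$\mathcal R_H(p,T)\ge\frac1{16(4r+6)}.$$

For small $\beta$, then, the time needed to reach a small fixed accuracy is bounded for two-node motifs and is of order $\log p$ for all others. The second group includes triangles, paths of length two, and pairs of edges leaving a common node.

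**Remark 1** *The proof of Theorem 3(b) shows that $\{(j,k):\psi(N_j^1,N_k^1)=1\}$ equals $\mathcal E$ with probability at least $1-Cp^2e^{-cT}$. So on $\mathcal H_p$ the pairwise rule makes no errors, with high probability, once $T$ is a large multiple of $\log p$.*

**Remark 2** *The functions $\phi$ in Theorem 1 depend on a pattern only through its capped counts, which take $e^{\mathcal O(T)}$ values. For $\mathcal P=A\times B$, (6) can be computed from histograms of these values. After binning, this takes $\mathcal O(pT)+e^{\mathcal O(T)}$ operations, which is linear in $p$ at any fixed accuracy.*

## 3. Two Families of Networks

Throughout this section, $\tau(t)\equiv\max\{0,\min(t,1-t)\}$. This function is 1-Lipschitz, with $\int\tau=1/4$ and $\int\tau^2=1/12$.

### 3.1. Setting A: Unknown Matchings

Let $M=\lfloor p/4\rfloor$ and $1\le m\le M/2$. The network contains $M$ Poisson nodes of rate one, $M$ fixed pairs of Poisson nodes of rate $1/2$, and $m$ *targets* with background intensity one. Any remaining nodes are isolated and have rate one.

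Let $\iota$ be a uniformly random injection from the targets into $\{1,\dots,M\}$. We consider two versions.

- In Setting A1, target $i$ receives an edge from the rate-one node numbered $\iota(i)$.
- In Setting A2, it receives an edge from both members of the pair numbered $\iota(i)$.

Every edge has transfer function $\gamma\tau$. Both networks lie in $\mathcal H_p$ when $\beta\le\gamma/4$. They have $m$ and $2m$ edges, respectively. In both, each target is driven by a Poisson process of rate one.

### 3.2. Setting B: Split Nodes

Let $H$ be a motif on $\{1,\dots,r\}$ with $r\ge3$. Give each node background intensity one and each edge the transfer function $\rho\tau$, for a small $\rho>0$.

To *split* a node is to replace it by two nodes, and to assign each of its events to one of them by a fair coin. The result is again a Hawkes process. Each new node has half the background intensity, half the incoming transfer functions, and the same outgoing transfer functions.

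For $\sigma\in\{0,1\}^3$, let $G_\sigma$ be the network in which node $v\le3$ is split if $\sigma_v=1$. Let $G_+$ be the disjoint union of the four $G_\sigma$ with $\sigma_1+\sigma_2+\sigma_3$ odd, and let $G_-$ be the union of the other four. Each has $R=4r+6$ nodes. They have two properties.

**Their motif counts differ.** Let $m_v\in\{1,2\}$ be the number of copies of node $v$ in $G_\sigma$. Then

$$n_H(G_\sigma)=\sum_g\prod_v(m_v)_{q_v},$$

where $g$ ranges over the edge-preserving maps from $H$ to itself, and $q_v=|g^{-1}(v)|$. Since $H$ is connected, counts add over components. Therefore

$$n_H(G_+)-n_H(G_-)=\sum_g\prod_{v\le3}\big\{(2)_{q_v}-(1)_{q_v}\big\}\prod_{v>3}(1)_{q_v}\ge1. \tag{7}$$

Indeed, every term is non-negative, and the identity map contributes one.

**Their pairwise distributions agree in aggregate.** For a network $G$ observed on $(0,T]$, put

$$\mathcal M_1(G)=\sum_v\mathrm{Law}(N_v),\qquad\mathcal M_2(G)=\sum_{u\ne v}\mathrm{Law}(N_u,N_v).$$

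The components of $G_\pm$ are independent. With sums over the corresponding parity class, $\mathcal M_1(G_\pm)=\sum_\sigma\mathcal M_1(G_\sigma)$ and

$$\mathcal M_2(G_\pm)=\mathcal M_1(G_\pm)^{\otimes2}+\sum_\sigma\big\{\mathcal M_2(G_\sigma)-\mathcal M_1(G_\sigma)^{\otimes2}\big\}.$$

Splitting a node does not alter the other nodes. Hence $\mathcal M_1(G_\sigma)$, its tensor square, and $\mathcal M_2(G_\sigma)$ are sums of terms that each depend on at most two coordinates of $\sigma$. Within either parity class, any two coordinates take each of their four values exactly once. It follows that

$$\mathcal M_2(G_+)=\mathcal M_2(G_-). \tag{8}$$

## 4. Proofs of Theoretical Results

Section 4.1 recalls the cluster representation, and Section 4.2 states five lemmas. The theorems are proved in Sections 4.3–4.5. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $p$, on $T$, or on the member of $\mathcal H_p$.

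### 4.1. The Cluster Representation

By Hawkes and Oakes (1974), $N$ is the superposition of a Poisson process of finite clusters. Roots appear at node $l$ at rate $\mu_l$. An event at node $l$ and time $u$ has children at node $i$ according to a Poisson process with intensity $\omega_{i,l}(\cdot-u)$.

Let $\nu$ be the intensity measure of the clusters. For a cluster $\xi$, let $|\xi|$ be its number of events, and let $\xi_k(J)$ be the number at node $k$ in an interval $J$. Any two events of $\xi$ are less than $|\xi|$ apart in time. Their nodes are less than $|\xi|$ apart in the undirected graph of $\mathcal E$.

The *cluster of a typical event* has the distribution

$$Q_{k,J}(\mathrm d\xi)\equiv\frac{\xi_k(J)\,\nu(\mathrm d\xi)}{\Lambda_k|J|}. \tag{9}$$

We use two facts about Poisson processes (Last and Penrose, 2017, Chapters 4 and 20).

First, the Mecke equation shows that under the probability measure with density $N_k(J)/(\Lambda_k|J|)$, the process $N$ is distributed as $N'+\xi$. Here $N'$ is a stationary copy of $N$, and $\xi\sim Q_{k,J}$ is independent of it.

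Second, let $D_\xi F$ be the change in a functional $F$ when the cluster $\xi$ is added. Let $F$ and $G$ be bounded functionals of the events in $(0,T]$. The covariance identity states that

$$\mathrm{Cov}(F,G)=\int_0^1\!\!\int\mathbb E[D_\xi G\cdot P_tD_\xi F]\,\nu(\mathrm d\xi)\,\mathrm dt,$$

where the $P_t$ are Markov operators. Thus, if $|D_\xi F|\le b(\xi)$ for a non-random function $b$, then

$$|\mathrm{Cov}(F,G)|\le\int b(\xi)\,\mathbb E|D_\xi G|\,\nu(\mathrm d\xi). \tag{10}$$

### 4.2. Technical Lemmas

The first three lemmas hold under Assumptions 1–3.

**Lemma 1** *There are $\eta,C>0$, depending only on $(\kappa,\gamma)$, such that for every node $k$ and bounded interval $J$,*

$$Q_{k,J}(|\xi|=1)\ge\pi_0,\qquad\int e^{\eta|\xi|}\,Q_{k,J}(\mathrm d\xi)\le C,\qquad\mathbb Ee^{\eta N_k(J)}\le e^{C|J|}.$$

**Lemma 2** *For each $\epsilon\in(0,1)$, the tuning parameters in (4) can be chosen as functions of $(\kappa,\gamma,\beta,\epsilon)$ so that the following holds. For all $j,k$, with probability at least $1-Ce^{-cT}$,*

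$$\max_{s=1,2}\|\widehat\omega(N_j^s,N_k^s)-\omega_{j,k}\|_\infty\le\epsilon\quad\text{and}\quad\widehat\omega(N_j^1,N_k^2)=\widehat\omega(N_j^2,N_k^1)=0.$$

The next lemma is the central step. Its sum may have $|A||B|$ terms, each non-zero with constant probability, and all of them may be dependent.

**Lemma 3** *Let $\phi$ be any measurable function with values in $[-1,1]$, and let $\alpha\in(0,1]$. Let $\mathcal Z\subset A\times B$ satisfy $\mathbb P(W_{j,k}\ne0)\le\alpha$ for all $(j,k)\in\mathcal Z$. Then, with constants depending only on $(\kappa,\gamma,\beta)$,*

$$\mathbb E\Big(\sum_{(j,k)\in\mathcal Z}W_{j,k}\Big)^2\le CT^3\alpha^c\,|A|\,|B|.$$

The last two lemmas concern the networks of Section 3. In both, $T$ is a positive integer.

**Lemma 4** *Let $Z$ be a Poisson process of rate one on $(-1,T]$. Given $Z$, let $Y$ be Poisson on $(0,T]$ with intensity $\lambda_Z(t)=1+\gamma\int\tau(t-u)\,\mathrm dZ(u)$. Let $L$ be the density of $\mathrm{Law}(Z,Y)$ with respect to the product of its marginals, $P_Z\otimes P_Y$. Then*

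$$\int L^2\,\mathrm d(P_Z\otimes P_Y)\le e^{C_1T},$$

*where $C_1$ depends only on $\gamma$.*

A *masking node* is a node with background intensity one whose only edge is a loop with transfer function $\gamma\tau$.

**Lemma 5** *For each $R\ge3$ there is $\rho_R\in(0,\gamma/R]$, depending only on $(\kappa,\gamma,R)$, with the following property. Let $G_+$ and $G_-$ be networks on $R$ nodes that satisfy (8). Suppose that their background intensities lie in $[1/2,1]$, and that each transfer function is $\tau$ times a number in $[0,\rho_R]$. Add $n-R\ge0$ masking nodes to each, and list the $n$ recordings in uniformly random order. Then the two lists are within total variation distance $n^{-6/5}e^{CT}$.*

### 4.3. Proof of Theorem 1

**Proof.** Let $\mathcal T\subset\mathcal P$ be the set of pairs being counted. It equals $\mathcal E\cap\mathcal P$ in parts (a) and (c), and consists of the reciprocated edges in part (b). For $(j,k)\in\mathcal T$, let $\theta_{j,k}=1$ in (a) and (b), and let $\theta_{j,k}=F(\omega_{j,k})$ in (c).

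Fix a pair. The conclusion of Lemma 2 holds for both $(j,k)$ and $(k,j)$ outside an event of probability at most $\alpha\equiv\min(1,Ce^{-cT})$. When it holds, the two mismatched terms in (5) vanish. Since $\epsilon\le\beta/3$, the rule $\psi$ is also correct on both matched halves.

Consequently, with probability at least $1-\alpha$:

- $W_{j,k}=0$ if $(j,k)\notin\mathcal T$;
- $|W_{j,k}-\theta_{j,k}|\le\epsilon'$ if $(j,k)\in\mathcal T$, where $\epsilon'=0$ in (a) and (b), and $\epsilon'=\epsilon$ in (c).

We always have $|W_{j,k}-\theta_{j,k}|\le3$. Apply Minkowski's inequality on $\mathcal T$ and Lemma 3 on $\mathcal P\setminus\mathcal T$:

$$\Big\|\widehat S_\phi(\mathcal P)-\sum_{\mathcal T}\theta_{j,k}\Big\|_2\le(\epsilon'+3\sqrt\alpha)\,\mathrm{card}(\mathcal T)+\big(CT^3\alpha^c|A||B|\big)^{1/2}.$$

Finally, $\mathrm{card}(\mathcal T)\le d\min(|A|,|B|)\le d\sqrt{|A||B|}$. The factor $T^3$ is absorbed by decreasing the constant in the exponent. □

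### 4.4. Proof of Theorem 2

We use the two-point bound. If an estimand takes values at least $m$ apart under two distributions within total variation distance $1/2$, then every estimator has mean absolute error at least $m/4$ under one of them.

**Proof.** Additional data cannot increase a minimax risk. We may therefore round $T$ up to an integer and reveal the Poisson nodes of Setting A on $(-1,T]$.

(a) Let $\mathbb Q$ be the distribution under which the targets $Y_1,\dots,Y_m$ are independent draws from $P_Y$, independent of all other nodes. Let $\mathbb P_s$ be the distribution of the data in Setting A$s$, averaged over $\iota$. Let $Z_1,\dots,Z_M$ be the rate-one nodes if $s=1$, and the superposed pairs if $s=2$.

Condition on the non-target nodes, on $Y_1,\dots,Y_{i-1}$, and on $\iota(1),\dots,\iota(i-1)$. The density of $Y_i$ with respect to $P_Y$ is then the average of $L(Z_l,\cdot)$ over the $M-i+1$ unused indices $l$.

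These $Z_l$ are independent, and $L(Z_l,y)$ has mean one for $P_Y$-almost every $y$. By Lemma 4, the expected $\chi^2$-divergence of this average from $P_Y$ is at most $e^{C_1T}/(M-i+1)$.

The Kullback–Leibler divergence is convex and is bounded by the $\chi^2$-divergence. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb Q)\le2me^{C_1T}/M.$$

Take $m=\lfloor Me^{-C_1T}/16\rfloor$, which is at least one if $c_3$ is small and $p_0$ is large. By Pinsker's inequality, each $\mathbb P_s$ is within total variation distance $1/4$ of $\mathbb Q$. The edge counts are $m$ and $2m$, so the two-point bound gives the claim.

(b) Use Setting A1 with $m=\lfloor M/2\rfloor$, which is at least $p/10$ for large $p$. Let $E_i$ be the event that $\widehat{\mathcal E}$ lists at most $p^{3/4}$ edges into target $i$, and that the true edge is among them.

Let $\mathbb Q_i$ be the joint distribution of $\iota$ and the data when $Y_i$ is replaced by an independent draw from $P_Y$. Under $\mathbb Q_i$, given the data and the other values of $\iota$, the index $\iota(i)$ is uniform on $M-m+1$ values. Hence $\mathbb Q_i(E_i)\le Cp^{-1/4}$.

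The true distribution has density $L(Z_{\iota(i)},Y_i)$ with respect to $\mathbb Q_i$. By the Cauchy–Schwarz inequality and Lemma 4,

$$\mathbb P(E_i)\le Ce^{C_1T/2}p^{-1/8}.$$

At most $p^{3/4}$ targets have more than $p^{3/4}$ listed edges. Thus, on average over $\iota$,

$$\mathbb E\,\mathrm{card}(\widehat{\mathcal E}\cap\mathcal E)\le p^{3/4}+Ce^{C_1T/2}p^{7/8}.$$

This is at most $p^{9/10}$ if $c_3$ is small and $p_0$ is large. The same bound then holds for some value of $\iota$. □

### 4.5. Proof of Theorem 3

**Proof.** (a) A two-node motif is a single edge or a reciprocal pair. Apply Theorem 1(a) or 1(b), with $\epsilon=\beta/3$ and $\mathcal P=\{(j,k):j\ne k\}$.

(b) By Lemma 2 and a union bound, the set in Remark 1 equals $\mathcal E$ with probability at least $1-Cp^2e^{-cT}$. Since $H$ is connected, $n_H\le pd^{r-1}$. Count the copies of $H$ in the estimated graph, and truncate the result at this value.

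(c) Round $T$ up to an integer. Use Setting B with $R=4r+6$ and $\rho=\rho_R$, and put $\beta_r=\rho_R/(2\sqrt{12})$.

Let $m=\lfloor p/(2R)\rfloor$. Form one network from $m$ copies of $G_+$ and $p-mR$ masking nodes. Form another in the same way from $G_-$. Label the nodes uniformly at random. All row and column sums of $\Omega$ are at most $\gamma$, so both networks lie in $\mathcal H_p$ for $\beta\le\beta_r$. By (7), their motif counts differ by at least $m$.

Pass from the first network to the second by replacing one copy at a time. At each step, consider the randomly ordered list made up of that copy and all masking nodes. It has $n\ge p/2$ entries. The full data are obtained by inserting the other copies at random positions, and this operation is the same before and after the replacement.

By (8) and Lemma 5, the total variation distance between the two models is therefore at most

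$$m\,(p/2)^{-6/5}e^{CT}\le Cp^{-1/5}e^{CT}.$$

This is at most $1/2$ for $T\le c\log p$ and large $p$. The two-point bound gives an error of at least $m/4\ge p/(16R)$. □

## 5. Discussion

On the class studied here, with a small minimum signal, locating the edges takes a recording of length proportional to $\log p$, while counting them to within a small multiple of $p$ takes a bounded one. The contrast does not extend beyond pairs: every connected pattern on three or more nodes needs the same order of observation time as the whole graph.

These are statements about dependence on $p$ and $T$. The estimator (4) relies on high factorial moments, so the constant $c_2$ from our proof is very small, and it does not match $c_4$. We have not run simulations, and we do not propose (4) as a practical rule. The correction (5) is simple, however, and Lemma 3 applies to any bounded pairwise rule, including cross-covariance screening.

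The proofs use stationarity, mutual excitation and continuity at lag zero. They do not cover inhibition or exponential transfer functions. Theorem 3(c) is a worst-case result that uses interchangeable nodes, and some larger motifs may be easier to count when such nodes are excluded.

## References

Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I. and Muzy, J.-F. (2018). Uncovering causality from multivariate Hawkes integrated cumulants. *J. Mach. Learn. Res.* **18**(192) 1–28.

Albert, M., Bouret, Y., Fromont, M. and Reynaud-Bouret, P. (2015). Bootstrap and permutation tests of independence for point processes. *Ann. Statist.* **43** 2537–2564.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* **131** 528–552.

Cai, B., Zhang, J. and Guan, Y. (2024). Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* **119** 95–108.

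Chen, S., Witten, D. and Shojaie, A. (2017). Nearly assumptionless screening for the mutually-exciting multivariate Hawkes process. *Electron. J. Stat.* **11** 1207–1234.

Delattre, S. and Fournier, N. (2016). Statistical inference versus mean field limit for Hawkes processes. *Electron. J. Stat.* **10** 1223–1295.

Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* **21** 83–143.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* **58** 83–90.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11** 493–503.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Houdré, C. and Privault, N. (2002). Concentration and deviation inequalities in infinite dimensions via covariance representations. *Bernoulli* **8** 697–720.

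Jin, S. and Huang, B. (2026). Causal structure learning in Hawkes processes with complex latent confounder networks. In *International Conference on Learning Representations*.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. *arXiv:2605.08400*.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34** 373–393.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. *arXiv:2601.11717*.

Perkel, D. H., Gerstein, G. L. and Moore, G. P. (1967). Neuronal spike trains and stochastic point processes. II. Simultaneous spike trains. *Biophys. J.* **7** 419–440.

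Qiao, J., Zeng, Z., Cai, R., Chen, Z. and Hao, Z. (2026). On the identifiability of Poisson branching structural causal model under latent confounding. In *International Conference on Machine Learning*.

Song, S., Sjöström, P. J., Reigl, M., Nelson, S. and Chklovskii, D. B. (2005). Highly nonrandom features of synaptic connectivity in local cortical circuits. *PLoS Biol.* **3** e68.

Tusher, V. G., Tibshirani, R. and Chu, G. (2001). Significance analysis of microarrays applied to the ionizing radiation response. *Proc. Natl. Acad. Sci. USA* **98** 5116–5121.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the 43rd ACM Symposium on Theory of Computing* 685–694.

Wang, X. and Shojaie, A. (2021). Causal discovery in high-dimensional point process networks with hidden nodes. *Entropy* **23** 1622.

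## Appendix A: Technical Proofs

### A.1. Proof of Lemma 1

**Proof.** Childless roots appear at node $k$ at rate $\mu_k\exp(-\sum_i\Omega_{i,k})\ge\kappa^{-1}e^{-\kappa}$. Dividing by $\Lambda_k$ gives the first claim.

Let $\bar v=\kappa/(1-\gamma)$ and $v_l=\sum_{n\ge0}\sum_i(\Omega^n)_{i,l}$. Then $1\le v_l\le\bar v$ and $\sum_i\Omega_{i,l}v_i=v_l-1$. Choose $\eta>0$ with

$$2\bar v(e^{2\eta\bar v}-1)\le1\qquad\text{and}\qquad\gamma e^{2\eta\bar v}<1.$$

Let $S_l^{(n)}$ be the number of events in generations $0,\dots,n$ of a cluster rooted at node $l$, and put $x_l^{(n)}=\log\mathbb E\exp(\eta S_l^{(n)})$. Then $x_l^{(0)}=\eta$. If $x_i^{(n)}\le2\eta v_i$ for all $i$, then

$$x_l^{(n+1)}=\eta+\sum_i\Omega_{i,l}\big(e^{x_i^{(n)}}-1\big)\le\eta+2\eta e^{2\eta\bar v}(v_l-1)\le2\eta v_l.$$

So the total size $S$ of a cluster with any given root satisfies $\mathbb Ee^{\eta S}\le e^{2\eta\bar v}$.

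Under $Q_{k,J}$, mark one of the events counted by $\xi_k(J)$, uniformly at random. It belongs to generation $n$ with probability $(\Omega^n\mu)_k/\Lambda_k\le\kappa^3\gamma^n$. Apply the Mecke equation to the offspring process of each of its ancestors. This shows that, given the ancestral line, $\xi$ is the union of $n+1$ independent ordinary clusters rooted at the events of that line. Hence

$$\int e^{\eta|\xi|}\,Q_{k,J}(\mathrm d\xi)\le\sum_{n\ge0}\kappa^3\gamma^ne^{2\eta\bar v(n+1)}\le C.$$

Finally, by (9),

$$\log\mathbb Ee^{\eta N_k(J)}=\int(e^{\eta\xi_k(J)}-1)\,\mathrm d\nu\le\eta\int\xi_k(J)e^{\eta|\xi|}\,\mathrm d\nu\le C|J|.\qquad\square$$

### A.2. Proof of Lemma 2

**Proof.** We choose the polynomials first, then $h$, then $K$. By enlarging $C$, we may assume that $T$ exceeds any given constant.

*Step 1: the population quantities.* Fix a lag $\Delta=ah$, and let $J=(-h,0]$. Let $\mathbb P^*$ have density $N_k(J)/(\Lambda_kh)$ with respect to $\mathbb P$.

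By Section 4.1, under $\mathbb P^*$ the variable $\lambda_j(\Delta)$ is distributed as $\lambda_j'(\Delta)+X$. The two terms are independent, the first has the stationary distribution, and $X$ is the contribution of $\xi\sim Q_{k,J}$. Put

$$u_q=\mathbb E\lambda_j(0)^q,\qquad v_q=\mathbb E^*\lambda_j(\Delta)^q,\qquad w_q=\mathbb EX^q.$$

By the binomial theorem, these numbers satisfy the recursion (3).

The cluster $\xi$ contains an event of node $k$ in $J$. By Assumption 3 and Lemma 1,

$$X\ge\omega_{j,k}(\Delta)-\kappa h,\qquad\mathbb P\{X\le\omega_{j,k}(\Delta)+\kappa h\}\ge\pi_0,\qquad\mathbb Ee^{\eta X/\kappa}\le C. \tag{11}$$

*Step 2: the polynomials.* The functions $t^qe^{-\eta t/\kappa}$, $q\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, then its Laplace transform vanishes at $\eta/\kappa$ together with all derivatives, and so the measure is zero.

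We can therefore make $\sup_{t\ge0}e^{-\eta t/\kappa}|g_z(t)-f_z(t)|$ as small as we wish. By (11), we can choose the $g_z$, independently of $h$, so that

$$|\mathbb Eg_z(X)-\mathbb Ef_z(X)|\le\pi_0/4\qquad\text{and}\qquad|g_0(0)-1|\le\pi_0/4.$$

Let $\bar q$ be their largest degree. For $q\le\bar q$, the numbers $u_q$ and $v_q$ are uniformly bounded, by Lemma 1 and the degree bound. Moreover, $\sum_qg_{z,q}\hat w_q$ is a fixed polynomial in the $\hat u_q$ and $\hat v_q$. Hence there is a constant $\delta>0$ for which the following two statements hold.

(i) Suppose that $|\hat u_q-u_q|\le\delta$ and $|\hat v_q-v_q|\le\delta$ for $1\le q\le\bar q$. Then $|\sum_qg_{z,q}\hat w_q-\mathbb Ef_z(X)|<\pi_0/2$ for all $z$.

By (11), the inequality in (4) then holds for $z\ge\omega_{j,k}(\Delta)+\kappa h$, and fails for $z\le\omega_{j,k}(\Delta)-\kappa h-\epsilon/4$. If $\kappa h\le\epsilon/4$, it follows that $|\widehat\omega-\omega_{j,k}|\le2\kappa h+\epsilon/4\le\epsilon$ on $(\Delta,\Delta+h]$.

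(ii) Suppose that $|\hat u_q-u_q|\le\delta$ and $|\hat v_q-u_q|\le\delta$ for $1\le q\le\bar q$. These target values correspond to $X=0$ in (3). So $\sum_qg_{0,q}\hat w_q>1-\pi_0/2$, and $\widehat\omega=0$ on $(\Delta,\Delta+h]$.

It remains to verify the hypothesis of (i) for matched halves, and that of (ii) for mismatched halves.

*Step 3: the bin width.* Write $\lambda=\lambda_j(\Delta)$ and $M(t)=N_j((\Delta,\Delta+t])$. Let $\mathbb E'$ denote either $\mathbb E$ or $\mathbb E^*$. We claim that for all integers $q,l\ge0$, uniformly in $0\le t\le h$,

$$\mathbb E'[\lambda^l(M(t))_q]=t^q\,\mathbb E'\lambda^{l+q}+\mathcal O(h^{q+1/2}), \tag{12}$$

where the implied constant may depend on $q$ and $l$. The case $q=0$ is trivial, and we use induction on $q$.

The density of $\mathbb P^*$ is determined at time zero. So under both measures, $N_j$ has intensity (1) at positive times. Since $(z+1)_q-(z)_q=q(z)_{q-1}$,

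$$\mathbb E'[\lambda^l(M(t))_q]=q\int_0^t\mathbb E'\big[\lambda^l(M(u))_{q-1}\lambda_j(\Delta+u)\big]\,\mathrm du. \tag{13}$$

Let $V$ be the total number of events of the parents of $j$ in $(\Delta-1,\Delta+h]$. The transfer functions are Lipschitz on all of $\mathbb R$, so $|\lambda_j(\Delta+u)-\lambda|\le\kappa hV$.

By Lemma 1, each moment of $\lambda$, $V$ and $M(h)$ is uniformly bounded under both measures. By the induction hypothesis, the event $\{M(h)\ge q-1\}$ has probability $\mathcal O(h^{q-1})$. Hölder's inequality with exponent $2q$ then gives

$$\mathbb E'[\lambda^lV(M(u))_{q-1}]\le Ch^{(q-1)(1-1/(2q))}\le Ch^{q-3/2}.$$

Replacing $\lambda_j(\Delta+u)$ by $\lambda$ in (13) thus costs $\mathcal O(h^{q+1/2})$. The induction hypothesis, with $l+1$ in place of $l$, now yields (12).

In particular, $h^{-q}\mathbb E(M(h))_q=u_q+\mathcal O(\sqrt h)$ and $h^{-q}\mathbb E^*(M(h))_q=v_q+\mathcal O(\sqrt h)$. Fix $h\le\epsilon/(4\kappa)$ so that these errors are at most $\delta/4$ for $q\le\bar q$.

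*Step 4: the cap and the mismatched halves.* Replace each sum in (2) by its expectation. For matched halves and $K=\infty$, this gives $h^{-q}\mathbb E(M(h))_q$ and $h^{-q}\mathbb E^*(M(h))_q$. By Lemma 1, we can fix a finite $K$ that changes these values by at most $\delta/4$, and for which $\mathbb Ey_i\ge h/(2\kappa)$.

For mismatched halves, the two bins in a product $y_i(x_{i+a+1})_q$ are at least $T/2-2$ apart in real time. A cluster that affects both factors has at least $T/2-2$ events. By (9), (10) and Lemma 1, the covariance of the factors is $\mathcal O(e^{-\eta T/2})$. So for large $T$, the ratio of expectations corresponding to $\hat v_q$ is within $3\delta/4$ of $u_q$.

*Step 5: concentration.* We use the argument of Houdré and Privault (2002). Let $F$ be any of the sums in (2), or its negative. The summands are bounded, and one added event changes at most two of them. Hence

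$$|D_\xi F|\le b(\xi)\equiv C\{\xi_j((0,T])+\xi_k((0,T])\}.$$

Apply (10) with $G=e^{tF}$, for which $|D_\xi G|\le e^{tF}(e^{tb(\xi)}-1)$. For $t>0$ below a small constant, (9) and Lemma 1 give

$$\frac{\mathrm d}{\mathrm dt}\log\mathbb Ee^{t(F-\mathbb EF)}\le\int b\,(e^{tb}-1)\,\mathrm d\nu\le t\int b^2e^{tb}\,\mathrm d\nu\le CtT.$$

By Chernoff's bound, $\mathbb P(|F-\mathbb EF|>\delta'n)\le2e^{-cT}$ for every constant $\delta'>0$, with $c$ depending on $\delta'$. Choose $\delta'$ so that deviations of this size move the quantities in (2) by at most $\delta/4$. A union bound over the boundedly many sums completes the proof. □

### A.3. Proof of Lemma 3

**Proof.** Write $W_{j,k}=w(N_j,N_k)$, where $w$ is a function of two patterns on $(0,T]$ and $|w|\le2$. The two halves of a stationary process have the same distribution. So $w$ integrates to zero in either argument against the law of any $N_l$, for every value of the other argument.

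*Step 1: a bound for one product.* Fix nodes $i_1,\dots,i_4$, not necessarily distinct. We call $1,\dots,4$ *positions*. A cluster *touches* position $a$ if it has an event at node $i_a$ in $(0,T]$. For a non-empty set $S$ of positions, let $\nu(i_S)$ be the $\nu$-measure of the clusters that touch every position in $S$.

Consider the clusters that touch exactly the positions in $S$. Let $P_S$ be the law of their total contribution to $(N_{i_1},\dots,N_{i_4})$ on $(0,T]$. These contributions are independent for different $S$. The law of $(N_{i_1},\dots,N_{i_4})$ is therefore the convolution of the $P_S$, with superposition as the addition.

Let $P_S^\circ$ be the product of the four marginals of $P_S$, and put $\Gamma_S=P_S-P_S^\circ$. Then $\Gamma_S=0$ if $|S|=1$. Comparing both measures with the point mass at the empty configuration bounds the total mass of $|\Gamma_S|$:

$$\|\Gamma_S\|\le\min\{2,\,10\,\nu(i_S)\}.$$

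Expand the convolution of the measures $P_S^\circ+\Gamma_S$. There is one term for each family $\mathcal S$ of sets of size at least two. That term uses $\Gamma_S$ for $S\in\mathcal S$, and $P_S^\circ$ otherwise.

Suppose that some position $a$ lies in no member of $\mathcal S$. The term is then the product of $\mathrm{Law}(N_{i_a})$ in coordinate $a$ and a signed measure in the other coordinates. So it integrates $w(x_1,x_2)w(x_3,x_4)$ to zero.

Every other family covers the four positions, and hence contains a minimal cover. Therefore

$$|\mathbb E\,W_{i_1,i_2}W_{i_3,i_4}|\le C\sum_{\mathcal C}\prod_{S\in\mathcal C}\nu(i_S), \tag{14}$$

where $\mathcal C$ ranges over the minimal covers of the positions by sets of size at least two. Each such cover has at most three sets.

We must sum these expectations over tuples with $(i_1,i_2),(i_3,i_4)\in\mathcal Z$. Fix an integer $D\ge0$. Call a tuple *close* if the node at each position is within graph distance $D$ of the node at some other position.

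*Step 2: close tuples.* Join two positions if their nodes are within distance $D$. For a close tuple, this graph is connected or has two components of size two.

Choose a root in each component. If there are two components, we can take one root in $\{1,3\}$ and the other in $\{2,4\}$. In either case, the nodes at the roots can be chosen in at most $|A||B|$ ways.

Given a spanning forest, each remaining node has at most $(d+1)^D$ choices. There are thus at most $C(d+1)^{3D}|A||B|$ close tuples. Each contributes at most $4\alpha$.

*Step 3: the other tuples.* Fix the node at one position of $S$, and sum over the nodes at its other positions. A cluster has events at no more than $|\xi|$ nodes. By (9) and Lemma 1,

$$\sum\nu(i_S)\le CT\max_k\int|\xi|^3\,Q_{k,(0,T]}(\mathrm d\xi)\le CT. \tag{15}$$

Now restrict this sum to choices in which two of the nodes are more than $D$ apart. Only clusters with $|\xi|>D$ contribute, so the bound improves to $CTe^{-\eta D/2}$.

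Fix a minimal cover. Viewed as a hypergraph, it is connected or has two components of size two. Choose roots as in Step 2. Order its sets so that each contains a root or meets an earlier set.

Sum the product in (14) in the reverse order, using (15) for the positions that each set introduces. For a tuple that is not close, at least one set of the cover contains two nodes more than $D$ apart, and we use the improved bound for that set. There are at most three choices of that set. These tuples therefore contribute at most $CT^3e^{-\eta D/2}|A||B|$ in total.

Combining Steps 2 and 3,

$$\mathbb E\Big(\sum_{\mathcal Z}W_{j,k}\Big)^2\le C\big\{\alpha(d+1)^{3D}+T^3e^{-\eta D/2}\big\}|A||B|.$$

Taking $D=\lfloor\log(1/\alpha)/\{6\log(d+1)\}\rfloor$ proves the lemma. □

### A.4. Proof of Lemma 4

**Proof.** Let $\ell(Y\mid Z)=\exp(-\int_0^T\lambda_Z)\prod_{t\in Y}\lambda_Z(t)$. Then $L=\ell(Y\mid Z)/\mathbb E_{Z'}\ell(Y\mid Z')$, where $Z'$ is an independent copy of $Z$. The integral to be bounded equals $\mathbb EL$ under the joint law of $(Z,Y)$.

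Divide $(-1,T]$ into consecutive cells of length $1/4$, and let $n_i$ be the count of $Z$ in cell $i$. For cells inside $(0,T]$, put $m_i=n_{i-4}+\dots+n_i$. On cell $i$ we have $\lambda_Z\le1+m_i$.

Let $E$ be the event that $Z'$ has exactly $\lfloor m_i/10\rfloor$ points in cell $i-2$ for each such $i$, and no other points. On $E$, $|Z'|\le|Z|/2$. Also, $\tau\ge1/4$ on $[1/4,3/4]$, so on cell $i$,

$$\lambda_{Z'}\ge1+\tfrac\gamma4\lfloor m_i/10\rfloor\ge\tfrac\gamma{40}\lambda_Z.$$

Thus $\ell(Y\mid Z')\ge C^{-|Y|-|Z|}\ell(Y\mid Z)$ on $E$.

To bound the probability of $E$, note that

$$\lfloor m_i/10\rfloor!\le(m_i!)^{1/10}\le\big(5^{m_i}\,n_{i-4}!\cdots n_i!\big)^{1/10}.$$

Each $n_i$ appears in at most five of these bounds. So $\mathbb P_{Z'}(E)\ge C^{-T-|Z|}\prod_i(n_i!)^{-1/2}$, and

$$L\le C^{T+|Y|+|Z|}\prod_i(n_i!)^{1/2}.$$

Given $Z$, the count $|Y|$ is Poisson with mean at most $T+|Z|$. The $n_i$ are independent Poisson variables of mean $1/4$. Therefore

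$$\mathbb EL\le C^T\Big(\sum_{n\ge0}\frac{C^n}{\sqrt{n!}}\Big)^{4(T+1)}\le e^{C_1T}.\qquad\square$$

### A.5. Proof of Lemma 5

**Proof.** Let $P_0$ be the law of a masking node on $(0,T]$. Let $f_\pm$ be the density of the law of $G_\pm$ with respect to $P_0^{\otimes R}$. In Steps 1 and 2 we show that this density exists, and that for small $\rho_R$,

$$\|f_\pm\|_{L^{5/3}(P_0^{\otimes R})}\le e^{CT}. \tag{16}$$

In those steps, densities of point patterns are taken with respect to Lebesgue measure on ordered event times. We divide $(-1,T]$ into cells of length $1/2$, and write $\rho=\rho_R$.

*Step 1: the masking density.* With probability at least $c$, a masking node has no event in $(-1,0]$. Recall that $\tau(t)=t$ on $[0,1/2]$. The density of a masking node at a pattern $x$ is therefore at least

$$c\,e^{-T-|x|}\prod_{t\in x}\{1+\gamma z(t)\},$$

where $z(t)$ is the sum of $t-t'$ over the earlier points $t'$ of $x$ in the same cell. In particular, the density is positive.

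Consider $k\ge1$ points $t_1<\dots<t_k$ in one cell, and put $z_i=z(t_i)$. Then $0=z_1<z_2<\dots<z_k\le k$. For fixed $t_1$, the map $(t_2,\dots,t_k)\mapsto(z_2,\dots,z_k)$ is triangular, with Jacobian $(k-1)!$. Hence

$$\int\prod_{i=1}^k(1+\gamma z_i)^{-2/3}\,\mathrm dt_1\cdots\mathrm dt_k\le\frac{\big(3\gamma^{-2/3}k^{1/3}\big)^{k-1}}{\{(k-1)!\}^2}\le\frac{C^k}{(k!)^{5/3}}. \tag{17}$$

*Step 2: the density of $G_\pm$.* Let $n_{v,i}$ be the count of node $v$ in cell $i$. Put $n_i=\sum_vn_{v,i}$ and $\bar n_i=n_{i-2}+n_{i-1}+n_i$. Let $n_{\rm past}$ be the total count in $(-1,0]$.

On cell $i$, every intensity is at most $1+\rho\bar n_i$. Given the past, the density of the network on $(0,T]$ is thus at most $\prod_i(1+\rho\bar n_i)^{n_i}$. Here and below, products run over the $2T$ cells in $(0,T]$.

Apply Jensen's inequality to the average over the past, and integrate the event times using (17). This gives

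$$\int f_\pm^{5/3}\,\mathrm dP_0^{\otimes R}\le e^{CT}\,\mathbb E_{\rm past}\sum_{(n_{v,i})}\ \prod_i\bigg[\frac{C_0^{n_i}(1+\rho\bar n_i)^{n_i}}{\prod_vn_{v,i}!}\bigg]^{5/3},$$

where $C_0$ depends only on $\gamma$.

Let $K_0=4C_0R$. We have $\prod_vn_{v,i}!\ge n_i!/R^{n_i}$, and $y^k/k!\le K_0^{-k}e^{K_0y}$ for $y\ge0$. So each bracket is at most $4^{-n_i}\exp\{K_0(1+\rho\bar n_i)\}$.

Choose $\rho\le\gamma/R$ so that $e^{3K_0\rho}\le2$ and $4K_0R\rho\le\eta$. This choice does not involve $\beta$, because $\eta$ does not. Since $\sum_i\bar n_i\le3\sum_in_i+2n_{\rm past}$, we obtain

$$\int f_\pm^{5/3}\,\mathrm dP_0^{\otimes R}\le e^{CT}\,\mathbb E\big[e^{4K_0\rho\,n_{\rm past}}\big]\sum_{(n_{v,i})}2^{-\sum_{v,i}n_{v,i}}.$$

The expectation is bounded, by Hölder's inequality and Lemma 1. The sum equals $2^{2RT}$. This proves (16).

*Step 3: shuffling.* With respect to $P_0^{\otimes n}$, the randomly ordered list has density $Uf_\pm$, where

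$$Uf(x_1,\dots,x_n)\equiv\frac1{(n)_R}\sum_{i_1,\dots,i_R\text{ distinct}}f(x_{i_1},\dots,x_{i_R}).$$

Let $g$ be the symmetrization of $f_+-f_-$, so that $Ug=Uf_+-Uf_-$. Under the symmetrized densities, any two coordinates have distribution $\mathcal M_2(G_\pm)/\{R(R-1)\}$. By (8), the conditional expectation of $g$ under $P_0^{\otimes R}$, given any two coordinates, is zero.

Let $\Pi$ be the operator that removes the components of orders zero, one and two from the Hoeffding decomposition of a function on $R$ coordinates. We have just shown that $\Pi g=g$.

The operator $\Pi$ is a fixed linear combination of conditional expectations, so $U\Pi$ has norm at most $C$ on $L^1$. By the variance formula for U-statistics (Hoeffding, 1948), $U$ multiplies the $L^2$ norm of a symmetric component of order $l$ by at most $Cn^{-l/2}$. So $U\Pi$ has norm at most $Cn^{-3/2}$ on $L^2$.

Since $\frac35=\frac15\cdot1+\frac45\cdot\frac12$, the Riesz–Thorin theorem shows that $U\Pi$ has norm at most $Cn^{-6/5}$ on $L^{5/3}$. Together with (16), this gives

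$$\|Uf_+-Uf_-\|_{L^1}\le\|U\Pi g\|_{L^{5/3}}\le n^{-6/5}e^{CT}.\qquad\square$$
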